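# An integrality gap and conditional hardness approaching $1+\sqrt2$ for $\ell_p$ clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $\ell_p$ clustering problem, one chooses $k$ points of a finite metric space as centers so as to minimize the $\ell_p$ norm of the distances from all points to their nearest centers. Every point may be chosen. The case $p=1$ is $k$-median, and the case $p=\infty$ is $k$-center, which has a 2-approximation algorithm. We show that large finite values of $p$ behave worse than $p=\infty$. Measured in the $\ell_p$ norm, the natural linear programming relaxation has integrality gap at least $1+\sqrt2-O(1/p)$. Under the Small-Set Expansion Hypothesis, each ratio below $1+\sqrt2$ is NP-hard to achieve for all sufficiently large fixed integers $p$. Under the randomized Exponential Time Hypothesis, some ratio strictly above 2 is unattainable in polynomial time for all such $p$. The earlier lower bounds known to us do not exceed 2 for any $p$.

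## 1 Introduction

An input to the *$\ell_p$ clustering problem* consists of a finite metric space and an integer $k$. A solution opens centers at no more than $k$ of the points, and each point pays the $p$th power of its distance to the nearest center. We measure ratios in the norm: an $r$-approximation algorithm finds a solution whose total payment is at most $r^p$ times the optimum. We prove that, as the integer $p$ grows, the natural linear programming relaxation cannot certify any ratio below $1+\sqrt2$. Under the Small-Set Expansion Hypothesis, the same limit applies to every polynomial-time algorithm, unless $\mathcal P=\mathcal{NP}$.

Charikar, Guha, Tardos & Shmoys [7] obtained the first constant guarantee for $p=1$ by rounding this relaxation. They pointed out that their method tolerates a relaxed triangle inequality, and so it gives a constant guarantee for each fixed $p$. Byrka, Guo, Hu, Li, Wan & Wang [5] now achieve the ratio $((3^p+1)/2+\epsilon)^{1/p}$, which tends to 3. For $p=1$, a recent preprint [20] gives $1+2/e+\epsilon$.

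In the *supplier version*, only designated points may be opened. There the limit 3 is best possible, since the reduction from maximum coverage [13, 15] gives hardness $(1+(3^p-1)/e)^{1/p}$. If every point may be opened, as in [7] and here, that reduction gives only $(1+(2^p-1)/e)^{1/p}<2$. The closest earlier work is by Anand & Lee [2], who studied this distinction for $p=1$ and raised the lower bound to 1.416 under the Unique Games Conjecture. Cohen-Addad, Karthik & Lee [8] reached $2-o(1)$ for $p=1,2$ in a different model, in which centers range over an infinite space. We know of no previous hardness result or integrality gap above 2 for the present problem, for any $p$.

Three facts suggest that 2 should be the answer for large $p$. It is the answer for $k$-center [10, 14]. The filtering method of Lin & Vitter [18] gives a ratio tending to 2 if $(1+\epsilon)k$ centers are allowed, for any fixed $\epsilon>0$. Finally, Goyal, Jaiswal & Kumar [12] obtain $2+\epsilon$ with only $k$ centers, in time $f(k,p,\epsilon)$ times a polynomial. Our hardness results show that, under their respective assumptions, the extra centers and the extra time cannot both be given up.

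Our example has three kinds of clients, at distance scales $1$, $\sqrt2$ and $2$. Each way of saving centers imposes a large cost on one of the three kinds. The fractional solution mixes a cheap solution having too many centers with an expensive one having few. This idea comes from the star example of [7, Section 7] and from the lower bounds for bi-point solutions [6, 11], although our second solution is only half-integral. Unlike the gap of the star (see Li & Svensson [17]), our gap survives the addition of $o(k)$ centers.

The hardness proofs combine the same construction with a hard instance of finding many hyperedges inside few nodes. We obtain such instances from theorems of Raghavendra, Steurer & Tulsiani [22] and of Khot [16]. We amplify them by the familiar devices of walks [1] and products [4]. Manurangsi [19] derived related hypergraph gaps from small-set expansion.

## 2 The $\ell_p$ clustering problem

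Fix an integer $p\ge1$. As in [7], it is convenient to give each location $j\in N$ a demand $d_j\ge0$. If $c$ is the metric, the *cost* of a set $S\subseteq N$ of centers is $\sum_j d_j\,c(j,S)^p$. The linear programming relaxation is

$$
\text{minimize }\sum_{i,j\in N}d_jc_{ij}^p\,x_{ij}
\quad\text{subject to}\quad
\sum_{i}x_{ij}=1,\qquad 0\le x_{ij}\le y_i,\qquad \sum_i y_i\le k. \tag{1}
$$

We remove the demands in Lemma 5, so all three theorems below hold with $d_j=1$ for every $j$.

### 2.1 Outline of the construction

The construction uses lengths $1<\lambda\le2$ and $1=r_1\le r_2\le r_3\le2$. They determine three penalties:

$$
\gamma_1=\min\Big\{1+\frac2\lambda,\ 1+r_2\Big\},\qquad
\gamma_2=\min\Big\{\lambda+\frac{\lambda}{r_2},\ 1+\frac{r_3}{r_2}\Big\},
$$

$$
\gamma_3=\min\Big\{1+\frac2\lambda,\ \frac{r_2+r_3+\lambda r_2+\lambda}{\lambda r_3}\Big\}.
$$

Substitution shows that

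$$
\gamma_1,\gamma_2,\gamma_3\ge1+\lambda\qquad\text{if }\lambda\le\sqrt2,\ r_2=\lambda,\ r_3=\lambda^2. \tag{2}
$$

The other ingredients are:

- a hypergraph $H$ with $n$ nodes and $M$ nonempty edges, possibly repeated, each of size at most $D$;
- a CNF formula $\Psi$ with $\ell$ variables and two or three distinct literals in each clause;
- integers $1\le m\le\ell$ and $h\ge1$.

Put $L=M(\ell+m)$. Say that $\Psi$ is *$(m,\eta)$-unsatisfiable* if, for every assignment and every set $X$ of at most $3(m-1)$ variables, at least an $\eta$ fraction of the clauses are false and contain no variable of $X$.

**Step 1:** We build an instance with the following cheap solutions.

- (P1) For $\epsilon=\lambda^{-p}$, there is a fractional solution of cost at most 6 with $\sum_i y_i=L-\epsilon(Mm-nh)$.
- (P2) Suppose that $\Psi$ is satisfiable, and that $Z$ is a collection of at most $\lambda^{-p}M$ edges, all inside a node set $U$. Then some set of $L-m|Z|+h|U|$ centers has cost at most 6.

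We then pass to unit demands. After costs are rescaled, this changes 6 to 7 and preserves all lower bounds on integer solutions.

**Step 2:** We bound the cost of every integer solution.

- (P3) Let $\Delta,\tau>0$. Suppose that $\Psi$ is $(m,\eta)$-unsatisfiable, and that every set of fewer than $\tau n$ nodes contains at most $\Delta/(4\ell)$ edges. Then every set of at most $L-\Delta$ centers has cost at least

$$
\frac{\eta}{8\ell M}\,\min\Big\{\gamma_2^p\,\tau nh,\ \ (\lambda\gamma_1)^p\Delta,\ \ (\lambda\gamma_3)^p\Delta/D\Big\}. \tag{3}
$$

**Step 3:** We turn the construction into a reduction. Let $\mathrm{Gap}(\alpha,\beta,\sigma,\tau,D)$ be the problem of distinguishing two cases for a hypergraph with edges of size at most $D$. In the *yes* case, some set of at most $\beta n$ nodes contains at least $\alpha M$ edges. In the *no* case, every set of fewer than $\tau n$ nodes contains at most $\sigma M$ edges.

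- (P4) There is an absolute constant $\eta>0$ with the following property. Fix $p$, rational lengths, and rational $\alpha,\beta>0$, with $\alpha\le\lambda^{-p}$ and $\sigma\le\eta\alpha/72$. Any reduction from SAT to $\mathrm{Gap}(\alpha,\beta,\sigma,\tau,D)$ yields, with polynomial overhead, a reduction to $\ell_p$ clustering with unit demands. Its rescaled optimal cost is at most 7 in the yes case. In the no case it is at least

$$
\frac{\eta^2\alpha}{144}\,\min\Big\{\gamma_2^p\,\tau/\beta,\ \ (\lambda\gamma_1)^p,\ \ (\lambda\gamma_3)^p/D\Big\}. \tag{4}
$$

Section 7 supplies two such reductions. We write $\nu$ for the length of a SAT instance.

- (H1) Assume the Small-Set Expansion Hypothesis. For every sufficiently small $\xi>0$ there is $\tau\in(0,\frac12]$ such that, for all integers $p,q\ge2$, the problem $\mathrm{Gap}\big((1-\xi)^{2p}/q,\ 1/q,\ 2^{1-p},\ \tau,\ 2p+1\big)$ is NP-hard.
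- (H2) For every $\epsilon>0$ there are rational $A,B,C>1$ such that, for each fixed integer $s\ge1$, SAT reduces in randomized time $2^{O(\nu^\epsilon)}$ to $\mathrm{Gap}\big(A^{-s},\ 2^{-s},\ (2A)^{-s},\ (B/2)^s,\ C^s\big)$.

These properties imply our results.

**Theorem 1** *For each integer $p\ge1$, there are instances with arbitrarily large $k$ in which every set of at most $(1+2^{-p/2}/24)k$ centers costs at least $(1+\sqrt2)^p/1800$ times the optimum of (1). This factor exceeds $2^p$ when $p\ge40$.*

**Proof:** Use the lengths in (2) with $\lambda=\sqrt2$, and put $\epsilon=2^{-p/2}$. Let $H$ have one node and $M$ copies of the one-node edge, where $M\ge8/\epsilon$ is even. Let $\Psi$ consist of all four two-literal clauses that involve both of two variables. It is $(1,\frac14)$-unsatisfiable. Take $m=1$ and $h=M/2$, so that $L=3M$, and set $k=3M-\lfloor\epsilon M/2\rfloor$.

By (P1), the rescaled fractional optimum with unit demands is at most 7. Since $k\le3M$ and $\epsilon M\ge8$,

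$$
(1+\epsilon/24)k\le3M-\epsilon M/2+1+\epsilon M/8\le L-\epsilon M/4 .
$$

Apply (P3) with $\tau=D=1$ and $\Delta=\epsilon M/4$. Its hypothesis on $H$ holds because the empty set contains no edge. The resulting lower bound is $(1+\sqrt2)^p/256$, and $7\cdot256<1800$. Finally, $((1+\sqrt2)/2)^{40}>1800$. □

**Theorem 2** *Assume the Small-Set Expansion Hypothesis. For each $1\le r<1+\sqrt2$ and every sufficiently large fixed integer $p$, it is NP-hard to approximate $\ell_p$ clustering within a factor of $r$.*

**Proof:** Choose rational $\lambda\in(1,\sqrt2)$ and a small rational $\xi\le\frac1{10}$ with $(1+\lambda)(1-\xi)^2>r$. Use the lengths in (2), and apply (H1) with $q=\lceil\lambda^p\rceil\le2\lambda^p$. Then $\alpha\le\lambda^{-p}$, and

$$
\sigma/\alpha\le4\big(2^{-1/2}/0.81\big)^p,
$$

which tends to 0. Hence (P4) applies for large $p$, and (4) is at least

$$
\frac{\eta^2\tau}{144(2p+1)}\,\big((1+\lambda)(1-\xi)^2\big)^p .
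$$

Since $\tau$ does not depend on $p$, this exceeds $7r^p$ for large $p$. □

The assumption of the next theorem follows from the randomized Exponential Time Hypothesis.

**Theorem 3** *Suppose that, for some $\epsilon>0$, SAT has no bounded-error randomized algorithm with running time $2^{O(\nu^\epsilon)}$. Then there is a constant $r>2$ such that, for every sufficiently large fixed integer $p$, $\ell_p$ clustering has no polynomial-time $r$-approximation algorithm.*

**Proof:** Take $A,B,C$ from (H2), and put $b=\log_AB>0$ and $\kappa=\log_AC$. Given the lengths and $p$, let $s=\lceil p\log_A\lambda\rceil$. Then

$$
\lambda^{-p}/A\le\alpha\le\lambda^{-p},\qquad \tau/\beta\ge\lambda^{bp},\qquad D\le C\lambda^{\kappa p},\qquad \sigma/\alpha=2^{-s}.
$$

So (P4) applies for large $p$, and (4) is at least a positive constant, independent of $p$, times the $p$th power of

$$
\min\{\gamma_2\lambda^{b-1},\ \gamma_1,\ \gamma_3\lambda^{-\kappa}\}. \tag{5}
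$$

It remains to make (5) larger than 2. Set $r_3=3/2$. At $\lambda=r_2=1$ we would have $1+r_3/r_2=5/2$ and $\gamma_3=3$. By continuity, there is a rational $\lambda\in(1,3/2)$ such that

$$
(1+r_3/r_2)\lambda^{b-1}>2\quad\text{and}\quad\gamma_3\lambda^{-\kappa}>2\qquad\text{for all }r_2\in[1,\lambda].
$$

Now choose a rational $r_2\in(1,\lambda]$ so close to 1 that $(1+1/r_2)\lambda^b>2$. Then $\gamma_2\lambda^{b-1}>2$ and $\gamma_1>2$. Any $r$ strictly between 2 and (5) has the required property. □

## 3 Step 1: Building the instance

We first describe a graph with edge lengths. Each node of $H$ gives $h$ locations, called its *hubs*. Each edge $z$ of $H$ gives a separate *gadget*. The gadget contains $m$ *host sites*, one *guest site* for each variable of $\Psi$, and one location for each of the $2\ell$ literals. It also contains the following *clients*.

| Type | One client for each | Short edge | Long edges |
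|---|---|---|---|
| 1 | host site and clause | length $1$, to that site | length $\lambda$, to each literal of the clause |
| 2 | variable $v$ | length $r_2$, to the guest site of $v$ | length $\lambda r_2$, to both literals of $v$ |
| 3 | variable $v$ and hub $g$ of a node of $z$ | length $r_3$, to the guest site of $v$ | length $\lambda r_3$, to $g$ |

There are no other edges, so gadgets meet only through hubs. Let $c_{ij}$ be the smaller of 8 and the shortest-path distance from $i$ to $j$. This is a metric, and there are exactly $L$ sites.

In each gadget, the clients of type $t$ share a total demand of $r_t^{-p}/M$ equally. All other locations have demand 0. A gadget therefore costs at most $3/M$ if its clients use their short edges, and at most $3\lambda^p/M$ if they use long edges.

**Lemma 4** *Properties (P1) and (P2) hold.*

**Proof:** For (P1), set $y_i=1-\epsilon$ at each site, $y_i=\epsilon/2$ at each literal, and $y_i=\epsilon$ at each hub. These values sum to

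$$
(1-\epsilon)L+\epsilon M\ell+\epsilon nh=L-\epsilon(Mm-nh).
$$

Each client can send $1-\epsilon$ along its short edge and $\epsilon$ along its long edges. Locations without demand are assigned in any feasible way. The cost is at most $3(1-\epsilon)+3\epsilon\lambda^p\le6$.

For (P2), open every hub of every node in $U$. In each gadget of $Z$, open the $\ell$ true literals of a satisfying assignment. In each other gadget, open the $\ell+m$ sites. Clients in gadgets of $Z$ have a center across a long edge, and all other clients have one across their short edge. The cost is at most $3+3\lambda^p|Z|/M\le6$. □

**Lemma 5** *Let $W=2\cdot9^p|N|$. For fixed $p$, the instance can be converted to one of polynomial size with unit demands, such that:*

*(a) an integer or fractional solution of cost $C$ gives one of the same kind and size in the new instance, of cost at most $W(C+1)$;*

*(b) an integer solution of cost $WC$ in the new instance gives one in the old instance with no more centers and cost at most $C$.*

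**Proof:** Replace each $j$ by $1+\lfloor Wd_j\rfloor$ copies. Put distinct copies of $i$ and $j$ at distance $c_{ij}+\zeta$, where $\zeta=9^{-p}/p$ and possibly $i=j$. This is a metric.

For (b), replace each center by its original. No distance increases, and $j$ has at least $Wd_j$ copies.

For (a), open one copy of each $i$ to the extent $y_i$, and let every copy of $j$ follow the assignment of $j$. We have $(c_{ij}+\zeta)^p\le\min\{9^p,\ c_{ij}^p+\frac19\}$, and the total demand is at most 3. The new cost is therefore at most $9^p|N|+W(C+\frac13)\le W(C+1)$. □

The rescaling mentioned in Section 2.1 is division by $W$.

## 4 Step 2: Bounding the cost of an integer solution

A *host cell* consists of a host site and the type-1 clients adjacent to it. The *core* of a variable in a gadget consists of its guest site, its type-2 client and its two literals. A *guest cell* consists of a core and the type-3 clients adjacent to its site. The cells partition the locations other than the hubs.

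Fix a set of open centers. Call a cell or a core *empty* if it contains no center. Call a hub *touched* if the hub, or a client adjacent to it, is open.

**Lemma 6**

*(a) Suppose that the cell of a type-1 client is empty, that no literal of its clause is open, and that no type-1 client adjacent to one of these literals is open. Then every center is at distance at least $\lambda\gamma_1$ from the client.*

*(b) If the core of a type-2 client is empty, then every center is at distance at least $r_2\gamma_2$ from it.*

*(c) If the cell of a type-3 client is empty and its hub is untouched, then every center is at distance at least $\lambda r_3\gamma_3$ from it.*

**Proof:** The three bounds are at most 8, so we may ignore the truncation of the metric. In each part, the hypothesis describes a region without centers. We consider the first edge by which a path from the client leaves that region. Note that $2\lambda+1\ge2+\lambda$.

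In (a), there are three kinds of exit.

- From a literal of the clause to a type-2 client. The path has length at least $\lambda+\lambda r_2$.
- From another type-1 client to a literal outside the clause. The length is at least $2+\lambda$.
- From a type-1 client of another cell to its site. That client was reached through a literal, so the length is at least $2\lambda+1$.

In (b), the path leaves through a literal, with length at least $\lambda r_2+\lambda$, or through the guest site, with length at least $r_2+r_3$.

In (c), the region induces a tree, and again there are three kinds of exit.

- From another type-3 client of the same cell to its hub. The length is at least $2r_3+\lambda r_3$.
- From a literal to a type-1 client. The length is at least $r_3+r_2+\lambda r_2+\lambda$.
- From a type-3 client of another cell to its site. The length is at least $2\lambda r_3+r_3$.

In each part, the smallest of the listed lengths is the claimed bound. □

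**Lemma 7** *Property (P3) holds.*

**Proof:** Consider at most $L-\Delta$ centers. Call a center *outer* if it is a hub or a type-3 client, and *inner* otherwise.

The inner centers of a gadget $z$ lie in its $\ell$ cores and $m$ host cells. Let $q_z$ of the cores and $f_z$ of the host cells be empty. Let $e_z$ count the centers beyond the first in each of the others. The gadget then has $\ell+m-q_z-f_z+e_z$ inner centers. Call it *deficient* if $e_z<f_z$, and put

$$
Q=\sum_z q_z,\qquad F=\sum_{z\text{ deficient}}f_z .
$$

There are at least $L-Q-F$ inner centers, so

$$
\text{there are at most } Q+F-\Delta \text{ outer centers.} \tag{6}
$$

A guest cell with an empty core is itself empty unless it contains an outer center. Thus (6) implies that

$$
\text{at least } \Delta-F \text{ guest cells are empty.} \tag{7}
$$

Consider a deficient gadget $z$. Let $X$ consist of the variables with both literals open in this gadget, and the variables in the clauses of its open type-1 clients. Write $e_z=e'+e''$, where $e'$ comes from cores and $e''$ from host cells. At most $e'$ variables have both literals open, and at most $m-f_z+e''$ type-1 clients are open. Hence

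$$
|X|\le e'+3(m-f_z+e'')\le3(m-1).
$$

Choose an assignment that makes every open literal of a variable outside $X$ true. At least an $\eta$ fraction of the clauses are false and avoid $X$. In each empty host cell of $z$, Lemma 6(a) applies to the clients of these clauses. The cell has demand $1/(mM)\ge1/(\ell M)$.

Each empty core contains a type-2 client of demand $r_2^{-p}/(\ell M)$, to which Lemma 6(b) applies. Clients of types 1 and 2 therefore pay at least

$$
\frac{\eta(\lambda\gamma_1)^pF+\gamma_2^p\,Q}{\ell M}. \tag{8}
$$

We distinguish three cases.

*Case 1: $Q+F\ge\tau nh/2$.* The ranges of the lengths give $\lambda\gamma_1\ge2\lambda\ge\gamma_2$. So (8) is at least $\eta\gamma_2^p\tau nh/(2\ell M)$.

*Case 2: $F\ge\Delta/2$.* Here (8) is at least $\eta(\lambda\gamma_1)^p\Delta/(2\ell M)$.

*Case 3: neither inequality holds.* An outer center touches exactly one hub, and an inner center touches none. By (6), fewer than $\tau nh/2$ hubs are touched. Let $T$ be the set of nodes with at least half of their hubs touched. Then $|T|<\tau n$, so the gadgets of the edges inside $T$ have at most $\Delta/4$ guest cells in all.

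By (7), at least $\Delta/4$ empty guest cells belong to edges with a node outside $T$. In each such cell, at least a $1/(2D)$ fraction of the type-3 clients have untouched hubs. The type-3 demand of the cell is $r_3^{-p}/(\ell M)$. By Lemma 6(c), these clients together pay at least $(\lambda\gamma_3)^p\Delta/(8D\ell M)$.

In every case, the cost is at least (3). □

## 5 Step 3: Turning the construction into a reduction

We use the following form of the PCP theorem, due to Feige [9]. There is a constant $\eta>0$ and a polynomial-time reduction from SAT to formulas with three variables in each clause and five occurrences of each variable. Satisfiable inputs give satisfiable formulas. Unsatisfiable inputs give formulas in which every assignment falsifies at least a $2\eta$ fraction of the clauses. We may take $\eta$ to be rational.

**Lemma 8** *Property (P4) holds.*

**Proof:** From the same SAT instance, compute $H$ by the given reduction and $\Psi$ by Feige's. Set $m=\lceil\eta\ell/9\rceil$. Any $3(m-1)$ variables occur in at most $15(m-1)\le5\eta\ell/3$ of the $5\ell/3$ clauses. In the no case, $\Psi$ is therefore $(m,\eta)$-unsatisfiable.

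Repeat every edge of $H$ the same number of times, so that $\alpha M$ and

$$
\Delta=\alpha Mm/2,\qquad h=\Delta/(\beta n)
$$

are integers. A constant multiple of $n$ repetitions suffices. Build the instance of Section 3 with $k=L-\Delta$, and apply Lemma 5.

In the yes case, let $Z$ consist of exactly $\alpha M$ edges inside a set of at most $\beta n$ nodes. The solution from (P2) uses at most $L-2\Delta+\Delta=k$ centers.

In the no case, $\sigma M\le\eta\alpha M/72\le\Delta/(4\ell)$, so (P3) applies. Substituting $nh=\Delta/\beta$ and $\Delta/(\ell M)\ge\eta\alpha/18$ into (3) gives (4). □

## 6 The construction in retrospect

In the example of Theorem 1, each gadget has three sites, and a small fraction of the gadgets must make do with two centers. A gadget can try to give up its host cell and open one literal of each variable. Some clause is then false, and its type-1 client pays. It can instead give up a guest cell, but then its type-3 clients pay, unless most hubs are touched. Touching most hubs takes centers away from a constant fraction of all cores, and then the type-2 clients pay.

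With the lengths in (2), the last penalty is $1+\lambda$, while the first two are at most $1+2/\lambda$. These quantities meet at $\lambda=\sqrt2$.

The allowance of extra centers in Theorem 1 must be exponentially small in $p$. This follows from the filtering argument of Lin & Vitter [18]. Given a solution of (1), let $R_j^p=(1+1/\epsilon)\sum_i c_{ij}^px_{ij}$. By Markov's inequality, the ball of radius $R_j$ about $j$ has $y$-value at least $1/(1+\epsilon)$. Select disjoint balls greedily in order of increasing radius, and open their centers. This opens at most $(1+\epsilon)k$ centers and serves each $j$ within $2R_j$. The cost is at most $2^p(1+1/\epsilon)$ times the fractional cost.

We have not determined the best ratio for large $p$. Under the Small-Set Expansion Hypothesis and $\mathcal P\ne\mathcal{NP}$, Theorem 2 and [5] place it between $1+\sqrt2-o(1)$ and 3.

## 7 Constructing hard hypergraphs

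It remains to prove (H1) and (H2). We write $\mu(T)$ for the density of a set $T$ in its ground set.

### 7.1 Walks in small-set expanders

For a node set $T$ in a regular graph, let $e(T)$ be the probability that a random edge has both ends in $T$. The *expansion* of $T$ is $1-e(T)/\mu(T)$.

The Small-Set Expansion Hypothesis [21] asserts that for each $\xi>0$ there is a density $\delta>0$ for which it is NP-hard to distinguish two cases: some set of density $\delta$ has expansion at most $\xi$, or all such sets have expansion at least $1-\xi$.

Let $\Gamma_\rho(\mu)$ be the probability that two standard Gaussians with correlation $\rho$ both fall in their upper tails of measure $\mu$. For fixed $\rho<1$, the ratio $\Gamma_\rho(\mu)/\mu$ tends to 0 as $\mu\to0$. We use the following result, in the form for regular graphs stated in [3].

**Theorem 9** (Raghavendra, Steurer & Tulsiani [22, Theorem 3.5]) *Assume the Small-Set Expansion Hypothesis. For every sufficiently small $\xi>0$, every integer $q\ge2$, and every $\omega>0$, it is NP-hard to distinguish the following cases for a regular graph:*

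- *the nodes can be partitioned into $q$ equal sets, each of expansion at most $\xi$;*
- *every node set $T$ satisfies $e(T)\le\Gamma_{1-\xi/4}(\mu(T))+\omega$.*

**Lemma 10** *Property (H1) holds.*

**Proof:** Choose $\tau\le\frac12$ so that $\Gamma_{1-\xi/4}(\mu)\le\mu/16$ for all $\mu\le\tau$. Apply Theorem 9 with $\omega=2^{-p}/(16(2p+1))$. Form a hypergraph on the same nodes with one edge for each walk of $2p$ steps, consisting of the nodes that the walk visits. Let $P$ be the symmetric transition matrix of the graph, and let $P_T$ be its principal submatrix on $T$.

In the first case, let $U$ be one of the $q$ sets, and let $u$ be the constant unit vector on $U$. By the spectral theorem and convexity, the fraction of walks inside $U$ is

$$
\mu(U)\,u^{\mathsf T}P_U^{2p}u\ \ge\ \mu(U)\,(u^{\mathsf T}P_Uu)^{2p}\ \ge\ (1-\xi)^{2p}/q .
$$

In the second case, consider $T$ with $\mu(T)<\tau$. Let $T_0$ be a maximal subset of $T$, possibly empty, with $e(T_0)\ge\mu(T_0)/8$. Since $e(T_0)\le\mu(T_0)/16+\omega$, we have $\mu(T_0)\le16\omega$. A random walk thus meets $T_0$ with probability at most $16\omega(2p+1)=2^{-p}$.

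Put $T'=T\setminus T_0$. By maximality, each nonempty $U\subseteq T'$ has $e(U)<\mu(U)/8$. So $U$ contains a node whose transition probability into $U$ is below $1/8$. Remove such nodes one at a time to order $T'$, and let $R$ be the upper triangular part of $P_{T'}$ in this order, including the diagonal.

The row sums of $R$ are at most $1/8$ and its column sums are at most 1, so its spectral norm is at most $8^{-1/2}$. Since $0\le P_{T'}\le R+R^{\mathsf T}$ entrywise, $\|P_{T'}\|\le2^{-1/2}$. A random walk therefore stays in $T'$ with probability at most $2^{-p}$. In all, $T$ contains at most a $2^{1-p}$ fraction of the edges. □

### 7.2 Products of a quasi-random PCP

The next statement is a consequence of Khot's quasi-random PCP. The nodes are the positions of the proof, and the edges are the verifier's query sets.

**Theorem 11** (Khot [16]) *For every $\epsilon>0$, there are an integer $d$, constants $0<a_0<a_1<1$, and a bounded-error randomized reduction running in time $2^{O(\nu^\epsilon)}$ that maps a SAT instance to a hypergraph $(V,E)$ with edges of size at most $d$, such that:*

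- *if the instance is satisfiable, some half of the nodes contains at least an $a_1$ fraction of the edges;*
- *otherwise, every half of the nodes contains at most an $a_0$ fraction of the edges.*

We may take $a_1$ to be rational. Fix $a_0<a_2<a_3<a_1$, and put $K=1/(1-a_2/a_3)>1$. Fix a rational $\tau_0\in(\frac12,1)$ with $a_0+2d(\tau_0-\frac12)<a_2$. In the unsatisfiable case,

$$
\text{any collection of at least } a_2|E| \text{ edges covers at least } \tau_0|V| \text{ nodes.} \tag{9}
$$

Indeed, a set of density between $\frac12$ and $\tau_0$ can be cut down to half of the nodes by deleting its nodes of smallest degree. This loses at most $2d(\tau_0-\frac12)|E|$ edges.

For $Z\subseteq E^t$, define $U_s(Z)\subseteq V^s$ as follows. It contains $(v_1,\dots,v_s)$ if there are $(z_1,\dots,z_t)\in Z$ and $i_1<\dots<i_s$ with $v_j\in z_{i_j}$ for every $j$.

**Lemma 12** *Assume (9). For all integers $s,t\ge0$ and all $Z\subseteq E^t$, if $\mu(Z)\ge K^sa_3^{\,t-s}$, then $\mu(U_s(Z))\ge\tau_0^s$.*

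**Proof:** If $s=0$, then $Z$ is nonempty and the claim is immediate. If $s\ge1$ and $t\le s$, the hypothesis cannot hold. Otherwise we use induction on $t$. For $z\in E$, let $Z_z\subseteq E^{t-1}$ consist of the continuations of $z$ in $Z$. Call $z$ *heavy* if $\mu(Z_z)\ge\mu(Z)/K$.

Suppose that at least an $a_2$ fraction of the edges are heavy. By (9), at least a $\tau_0$ fraction of the nodes $v$ lie in a heavy edge $z$. For each such $v$, the set $U_s(Z)$ contains $\{v\}\times U_{s-1}(Z_z)$. By induction $\mu(U_{s-1}(Z_z))\ge\tau_0^{s-1}$, and the claim follows.

If fewer edges are heavy, then $\mu(Z)\le\mu(Z)/K+a_2\max_z\mu(Z_z)$. So some $z$ has $\mu(Z_z)\ge\mu(Z)/a_3\ge K^sa_3^{\,t-1-s}$. Since $U_s(Z_z)\subseteq U_s(Z)$, induction again gives the claim. □

**Lemma 13** *Property (H2) holds.*

**Proof:** Choose a positive integer $J$ with $Ka_3^{J-1}\le a_1^J/2$. Set $A=a_1^{-J}$, $B=2\tau_0$ and $C=2^Jd$. Given $s$, let $t=Js$. Form the hypergraph on $V^s$ with one edge $U_s(\{\mathbf z\})$ for each $\mathbf z\in E^t$. Its edges have size at most $2^td^s=C^s$, and for fixed $s$ it can be built in time $2^{O(\nu^\epsilon)}$.

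In the satisfiable case, let $U$ be the half given by Theorem 11. Then $U^s$ has density $2^{-s}$ and contains at least an $a_1^t=A^{-s}$ fraction of the new edges.

In the unsatisfiable case, Lemma 12 shows that a set of density below $\tau_0^s=(B/2)^s$ contains less than a $(Ka_3^{J-1})^s\le(2A)^{-s}$ fraction of the new edges. □

This completes the proofs of Theorems 2 and 3.
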